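\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EX}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Joint Contraction for the Convergence of\\ Generalizable Episodic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalizable Episodic Memory (GEM) learns action values with two tables, one selecting a multi-step return and the other evaluating it. Its main guarantee is almost sure convergence to $Q^*$ in deterministic environments. However, the existing argument is a sketch that nests two applications of a general stochastic approximation theorem. We give a complete proof that does not use this theorem. Once the error of one table is weighted by $1-\gamma$ against the disagreement of the two, every pair of GEM targets contracts both quantities together. The limit superior $L$ of the joint error therefore satisfies $L\le\gamma(2-\gamma)L$, and so it is zero. The only limit theorem we quote is the convergence of square-integrable martingales. The argument also covers near-deterministic environments, where it halves the known bound on the performance loss.
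\end{abstract}

\section{Introduction}
Episodic memory speeds up reinforcement learning by letting an agent reuse the best outcomes it has seen \citep{MFEC}. GEM \citep{GEM} does this by training toward the largest multi-step return along a stored trajectory. Since a maximum of noisy estimates is biased upward, it divides selection and evaluation between two estimators, as double Q-learning does \citep{DoubleQ}. \citet[Theorem~2]{GEM} state that the tabular algorithm converges to $Q^*$ with probability one (w.p.1) in every finite deterministic environment.

However, the second estimator complicates the analysis. The existing argument shows that the two tables merge, and then treats their difference as a vanishing perturbation of a one-table iteration. Each stage invokes the stochastic approximation lemma of \citet{Singh}, an extension of the theorem of \citet{Jaakkola}. Most of the work lies inside that lemma, whose proof uses a rescaling argument and an induction over shrinking error bounds.

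Our idea is to measure both tables with the single number
\[
N=\max\bigl\{(1-\gamma)\norm{Q^{(1)}-Q^*},\ \norm{Q^{(1)}-Q^{(2)}}\bigr\}.
\]
The targets contract $N$ on every trajectory, with no expectation and no perturbation term. One passage to the limit then proves the theorem.

This paper makes three contributions:
1.~We show that the twin targets form a joint contraction, which replaces the two stages by one;
2.~We prove the convergence theorem under its original hypotheses, with a short fact about real sequences in place of the stochastic approximation lemma;
3.~We recover the guarantees for stochastic environments by the same method and improve the loss bound from $2\mu/(1-\gamma)$ to $\mu/(1-\gamma)$.
The whole proof of the main theorem, including its two lemmas, is Appendix~\ref{mainproof}.

\section{Preliminaries}
Let $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ be a finite Markov decision process (MDP) with rewards $r(s,a)$ and discount $\gamma\in[0,1)$. A \emph{table} is a real function on the pairs $x=(s,a)$ with $s$ non-terminal, extended by zero at terminal states. We write $\norm{\cdot}$ for the maximum norm and $u_+=\max(u,0)$. The optimal values satisfy the Bellman equation
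\[
Q^*(x)=r(x)+\gamma\,\EX_{s'\sim P(\cdot|x)}V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a).
\]

\subsection{Twin Back-Propagation}
A \emph{rollout} from $x=(s_0,a_0)$ is a sequence $s_0,a_0,s_1,\dots,s_H$ of $H\ge1$ transitions, each of positive probability. For a table $Q$, define the multi-step returns along the rollout and their maximum by
\begin{equation}\label{returns}
G_Q(h,a)=\sum_{k=0}^{h-1}\gamma^kr(s_k,a_k)+\gamma^hQ(s_h,a),\qquad
M(Q)=\max_{1\le h\le H,\ a\in\mathcal A}G_Q(h,a).
\end{equation}
In GEM, each table $Q^{(i)}$ gives scores $V^{(i)}(c)$ to a common finite set of candidates. Its favorite candidate is then evaluated by the other table:
\begin{equation}\label{targets}
c_i\in\argmax_cV^{(i)}(c),\qquad R^{(1)}=V^{(2)}(c_1),\qquad R^{(2)}=V^{(1)}(c_2).
\end{equation}
Ties are broken arbitrarily. The analysis of \citet{GEM} bootstraps from greedy actions, and Appendix~\ref{bootstrap} shows that recorded actions would not do. Their notation leaves open which table supplies the greedy action, so we allow each of the following conventions.
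\begin{itemize}
\item[(a)] The selecting table supplies it: $c=(h,a)$ and $V^{(i)}(c)=G_{Q^{(i)}}(h,a)$.
\item[(b)] Each table supplies its own: $c=h$ and $V^{(i)}(c)=\max_aG_{Q^{(i)}}(h,a)$.
\item[(c)] A shared actor supplies it: $c=h$ and $V^{(i)}(c)=G_{Q^{(i)}}(h,b_h)$, where $b_h\in\argmax_aQ^{(1)}(s_h,a)$.
\end{itemize}
In all three, every score is one of the returns in~\eqref{returns}, and since $h\ge1$,
\begin{equation}\label{scores}
|V^{(1)}(c)-V^{(2)}(c)|\le\gamma\norm{Q^{(1)}-Q^{(2)}},\qquad V^{(1)}(c_1)=M(Q^{(1)}).
\end{equation}

\subsection{Tabular GEM}
Tabular GEM \citep[Algorithm~3]{GEM} starts from arbitrary tables $Q_0^{(1)},Q_0^{(2)}$. After each episode it makes one update per transition, in the order of collection. We number these updates $n=0,1,\dots$ across episodes. Update $n$ concerns a pair $x_n$, and its rollout is the remainder of the episode. The algorithm computes $R_n^{(1)},R_n^{(2)}$ from the current tables by~\eqref{targets}, tosses a fair coin $I_n\in\{1,2\}$, and sets
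\begin{equation}\label{update}
Q^{(i)}_{n+1}(x)=Q^{(i)}_n(x)+\alpha_n(x)\,\mathbf 1\{I_n=i\}\,\bigl(R^{(i)}_n-Q^{(i)}_n(x)\bigr).
\end{equation}
The learning rate $\alpha_n(x)\in[0,1]$ is zero for $x\ne x_n$. Let $\mathcal F_n$ be the history just before toss $n$. It includes the current episode, the targets and the learning rate, and $I_n$ is independent of it. We never use the fact that the behavior policy is $\epsilon$-greedy.

\subsection{Martingale Convergence}
We quote one textbook result \citep[Section~12.13]{Williams}.
\begin{fact}\label{mart}
Let $(\mathcal F_n)$ be a filtration, and let $w_n$ be bounded and $\mathcal F_{n+1}$-measurable with $\EX[w_n|\mathcal F_n]=0$. If $\sum_n\EX[w_n^2|\mathcal F_n]<\infty$ w.p.1, then $\sum_nw_n$ converges w.p.1.
\end{fact}

\section{Joint Contraction}
\subsection{Overview}
The twin targets need not contract the ordinary error $\max_i\norm{Q^{(i)}-Q^*}$. Take convention~(a) with $H=1$, and suppose the two actions at $s_1$ have values
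\[
Q^*=(0,-1),\qquad Q^{(1)}=(-1,0),\qquad Q^{(2)}=(0,-2),
\]
with no error elsewhere. Each table has error $1$, yet $R^{(1)}$ has error $2\gamma$. The target pays once for a poor selection and once more for a poor evaluation.

The second payment is controlled by the disagreement of the tables, and the disagreement contracts whether or not the tables are accurate. We can therefore absorb the extra error by giving the disagreement more weight.

\subsection{One Error for Both Tables}
Throughout, let
\begin{equation}\label{N}
\lambda=1-\gamma,\qquad \kappa=\gamma(1+\lambda)=1-(1-\gamma)^2<1,\qquad
N=\max\bigl\{\lambda\norm{Q^{(1)}-Q^*},\ \norm{Q^{(1)}-Q^{(2)}}\bigr\}.
\end{equation}

\begin{lemma}\label{contraction}
In a deterministic MDP, for any two tables and any rollout from $x$,
\[
\max\bigl\{\lambda\,|R^{(1)}-Q^*(x)|,\ |R^{(1)}-R^{(2)}|\bigr\}\le\kappa N.
\]
\end{lemma}
The proof is in Appendix~\ref{mainproof}. It involves no probability, and $\kappa$ does not depend on the rollout length.

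\section{Theoretical Analysis}
We first state the convergence theorem and then turn to stochastic environments. The remaining result of \citet{GEM}, on non-overestimation, is a short conditioning argument unrelated to convergence, and we do not revisit it.

\subsection{Convergence Property}
\begin{theorem}[{\citealp[Theorem~2]{GEM}}]\label{main}
Consider tabular GEM on a finite MDP with $\gamma<1$, and suppose that:
\begin{enumerate}
\item w.p.1, $\sum_n\alpha_n(x)=\infty$ and $\sum_n\alpha_n(x)^2<\infty$ for every pair $x$;
\item the transitions are deterministic.
\end{enumerate}
Then $Q_n^{(1)}\to Q^*$ and $Q_n^{(2)}\to Q^*$ w.p.1.
\end{theorem}
In outline, each table moves toward its target at rate $\alpha_n/2$, up to coin noise whose sum converges. Such an average cannot have a larger limit superior than its targets. Lemma~\ref{contraction} then gives $\limsup N_n\le\kappa\limsup N_n$, where $N_n$ is the value of $N$ before update $n$. The full proof is in Appendix~\ref{mainproof}.

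\subsection{Near-Deterministic Environments}
With random transitions, maximizing along a trajectory favors lucky outcomes. \citet{GEM} quantify this effect as follows.
\begin{definition}
Let $Q_{\max}(x)$ be the supremum of the discounted return over all paths from $x$, infinite or ending in a terminal state, whose transitions have positive probability. The MDP is \emph{$\mu$-near-deterministic} if $Q_{\max}\le Q^*+\mu$.
\end{definition}
For the next two statements we make explicit the usual meaning of a learning rate schedule: the rate for a transition is fixed before its successor state is drawn. This holds for any schedule based on time or on the number of earlier updates of the pair. Otherwise the rates themselves could favor bad outcomes.

\begin{lemma}[{\citealp[Lemma~1]{GEM}}]\label{sandwich}
In any finite MDP, under condition~1 of Theorem~\ref{main}, w.p.1 for all $i$ and $x$,
\[
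Q^*(x)\le\liminf_nQ_n^{(i)}(x)\le\limsup_nQ_n^{(i)}(x)\le Q_{\max}(x).
\]
\end{lemma}

\begin{theorem}\label{performance}
Suppose in addition that the MDP is $\mu$-near-deterministic. Then w.p.1, for all large $n$, every policy $\pi$ that is greedy for $Q_n^{(1)}$ or $Q_n^{(2)}$ satisfies
\[
V^\pi(s)\ge V^*(s)-\frac{\mu}{1-\gamma}\qquad\text{for all }s\in\mathcal S.
\]
\end{theorem}
Both are proved in Appendix~\ref{stochproof}. Theorem~3 of \citet{GEM} has $2\mu$ in place of $\mu$. The saving comes from the fact that the limiting error in Lemma~\ref{sandwich} has only one sign.

\section{Related Work}
\paragraph{Double Estimators.}
The closest earlier proof is that of \citet{GEM}, and we know of no other for their theorem. Its two-stage plan comes from \citet{DoubleQ}, as does the bound on $R^{(1)}-R^{(2)}$ that we reprove below. \citet{TD3} follow the same plan for clipped double Q-learning. The finite-time analysis of \citet{Xiong} ties the bounds for the two stages together through a scale factor. This is the nearest precursor of our weight $\lambda$ that we know, although the stages are still proved in succession. \citet{Amortila} study the two tables jointly, but for convergence in distribution under a constant step size.

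\paragraph{Multi-step Maximization.}
The one-table estimate $|M(Q)-Q^*(x)|\le\gamma\norm{Q-Q^*}$ already appears in \citet{GEM}. Related operators that maximize over rollout lengths are shown to be contractions by \citet{Greedy} and \citet{VEM}. Lemma~\ref{contraction} extends this property to the pair of twin targets.

\paragraph{Stochastic Approximation.}
General convergence theorems for maximum-norm contractions are due to \citet{Jaakkola} and \citet{Tsitsiklis}. \citet{Regehr} give an elementary proof for one-table Q-learning, and \citet{Belomestny} handle its noise through martingale convergence, as we do. Our other tools are also standard: weighted maximum norms \citep{BT}, boundedness of the iterates by induction \citep{Gosavi}, and the removal of noise with a convergent sum \citep{KC}. What we add is the joint contraction and the one-stage proof that it permits.

\section{Conclusion}
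The twin targets of GEM contract a single weighted error that covers both tables. Together with martingale convergence, this gives a short and complete proof that tabular GEM converges in deterministic environments, and a sharper guarantee in near-deterministic ones. Like the original theorems, these results concern tables and make no claim about neural networks.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Bootstrap Actions in the Tabular Case}\label{bootstrap}
The target equations of \citet{GEM} write the bootstrap action as $a_t$, while their convergence proof takes it to be greedy. The theorem would fail with the action recorded in the trajectory. Let $\gamma>0$, and let the start state $s$ lead with reward $0$ to a state $s'$, where two actions pay $1$ and $0$ and end the episode. Initialize both tables at $Q^*$, so that the entries at $s'$ never change. With recorded actions, every target at $s$ is $\gamma$ times the final reward. Under $\epsilon$-greedy play these targets are i.i.d.\ with mean $\gamma(1-\epsilon/2)$, whereas the optimal value at $s$ is $\gamma$.

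\section{Proofs of Theorems}
\subsection{Deterministic Environments}\label{mainproof}

\begin{proof}[Proof of Lemma~\ref{contraction}]
Let $d=\norm{Q^{(1)}-Q^{(2)}}$. Since $c_2$ maximizes $V^{(2)}$, Equation~\eqref{scores} gives
\[
R^{(1)}-R^{(2)}=V^{(2)}(c_1)-V^{(1)}(c_2)\le V^{(2)}(c_2)-V^{(1)}(c_2)\le\gamma d,
\]
and likewise with the tables exchanged. Also $R^{(1)}-M(Q^{(1)})=V^{(2)}(c_1)-V^{(1)}(c_1)$. So in any MDP,
\begin{equation}\label{twin}
|R^{(1)}-R^{(2)}|\le\gamma d,\qquad |R^{(1)}-M(Q^{(1)})|\le\gamma d.
\end{equation}
In particular $|R^{(1)}-R^{(2)}|\le\kappa N$. With deterministic transitions, the Bellman equation gives
\begin{equation}\label{monotone}
\max_aG_{Q^*}(h+1,a)=G_{Q^*}(h,a_h)\le\max_aG_{Q^*}(h,a)\qquad(1\le h<H).
\end{equation}
Hence $M(Q^*)$ is attained at $h=1$ and equals $Q^*(x)$. Replacing $Q^*$ by $Q^{(1)}$ moves every return, and so their maximum, by at most $\gamma\norm{Q^{(1)}-Q^*}$. Therefore
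\[
\lambda\,|R^{(1)}-Q^*(x)|\le\lambda\gamma d+\lambda\gamma\norm{Q^{(1)}-Q^*}\le\gamma(\lambda+1)N=\kappa N.\qedhere
\]
\end{proof}

The passage to the limit rests on a fact about real sequences.

\begin{lemma}\label{average}
Let $e_{n+1}=(1-\beta_n)e_n+\beta_ny_n+w_n$, where $\beta_n\in[0,1]$, $\sum_n\beta_n=\infty$, and $\sum_nw_n$ converges. Then $\limsup e_n\le\limsup y_n$.
\end{lemma}
\begin{proof}
Take a real number $c>\limsup y_n$. Put $t_n=\sum_{k\ge n}w_k$, which tends to $0$, and $z_n=e_n+t_n-c$. For all $n$ from some index $m$ on,
\[
z_{n+1}=(1-\beta_n)z_n+\beta_n(y_n+t_n-c)\le(1-\beta_n)z_n.
\]
Thus $z_n\le z_m\prod_{k=m}^{n-1}(1-\beta_k)$. The product tends to $0$, so $\limsup e_n\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $B=\max\{\norm{Q_0^{(1)}},\norm{Q_0^{(2)}},\norm{r}/(1-\gamma)\}$. If $\norm Q\le B$, then $|G_Q(h,a)|\le(1-\gamma^h)B+\gamma^hB=B$. Updates are convex combinations, so all entries and targets stay in $[-B,B]$. Hence $L=\limsup N_n$ is finite.

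Fix a pair $x$ and put $\beta_n=\alpha_n(x)/2$. The update~\eqref{update} reads
\begin{equation}\label{split}
\begin{aligned}
Q^{(i)}_{n+1}(x)&=(1-\beta_n)Q^{(i)}_n(x)+\beta_nR^{(i)}_n+w_n^{(i)},\\
w_n^{(i)}&=\alpha_n(x)\bigl(\mathbf 1\{I_n=i\}-\tfrac12\bigr)\bigl(R_n^{(i)}-Q_n^{(i)}(x)\bigr).
\end{aligned}
\end{equation}
Here $\EX[w_n^{(i)}|\mathcal F_n]=0$ and $|w_n^{(i)}|\le B\alpha_n(x)$. By Fact~\ref{mart}, $\sum_nw_n^{(i)}$ converges w.p.1. Fix an outcome on which condition~1 holds and these series converge for all $i$ and $x$.

By~\eqref{split}, and because $\beta_n=0$ unless $x_n=x$, the vectors
\[
e_n=\begin{pmatrix}\lambda(Q_n^{(1)}(x)-Q^*(x))\\ Q_n^{(1)}(x)-Q_n^{(2)}(x)\end{pmatrix},\quad
y_n=\begin{pmatrix}\lambda(R_n^{(1)}-Q^*(x_n))\\ R_n^{(1)}-R_n^{(2)}\end{pmatrix},\quad
w_n=\begin{pmatrix}\lambda w_n^{(1)}\\ w_n^{(1)}-w_n^{(2)}\end{pmatrix}
\]
satisfy $e_{n+1}=(1-\beta_n)e_n+\beta_ny_n+w_n$. Lemma~\ref{contraction} says that $\norm{y_n}\le\kappa N_n$. Lemma~\ref{average}, applied to the coordinates of $\pm e_n$, gives $\limsup\norm{e_n}\le\kappa L$. Maximizing over the finitely many pairs $x$ yields $L\le\kappa L$. Hence $L=0$, and both tables converge to $Q^*$.
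\end{proof}

\subsection{Stochastic Environments}\label{stochproof}

\begin{proof}[Proof of Lemma~\ref{sandwich}]
Boundedness, Equations~\eqref{twin} and~\eqref{split}, and the convergence of $\sum_nw_n^{(i)}$ did not use determinism. Let $s_n'$ be the observed successor of $x_n$, and put
\[
\xi_n=r(x_n)+\gamma V^*(s_n')-Q^*(x_n).
\]
Let $\mathcal G_n$ be the history just before $s_n'$ is drawn. Then $\alpha_n(x)$ is $\mathcal G_n$-measurable, while $\xi_n$ is uniformly bounded and $\mathcal G_{n+1}$-measurable with $\EX[\xi_n|\mathcal G_n]=0$. By Fact~\ref{mart}, $\sum_n\alpha_n(x)\xi_n$ converges w.p.1 for every $x$. From now on we fix an outcome on which condition~1 holds and all these series converge.

Write $M_n$ for the maximum in~\eqref{returns} along rollout $n$. Prepending a transition to a path shows that $r(x)+\gamma\max_aQ_{\max}(s',a)\le Q_{\max}(x)$ whenever $P(s'|x)>0$. So~\eqref{monotone} holds for $Q_{\max}$ with $\le$ in place of the equality, and $M_n(Q_{\max})\le Q_{\max}(x_n)$. Taking $h=1$ shows that $M_n(Q^*)\ge Q^*(x_n)+\xi_n$. Moreover, $M_n(Q)-M_n(Q')\le\gamma\norm{(Q-Q')_+}$ for any tables $Q,Q'$. With $d_n=\norm{Q_n^{(1)}-Q_n^{(2)}}$, Equation~\eqref{twin} now gives
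\begin{equation}\label{onesided}
\begin{aligned}
R_n^{(1)}-Q_{\max}(x_n)&\le\gamma d_n+\gamma\norm{(Q_n^{(1)}-Q_{\max})_+},\\
Q^*(x_n)+\xi_n-R_n^{(1)}&\le\gamma d_n+\gamma\norm{(Q^*-Q_n^{(1)})_+}.
\end{aligned}
\end{equation}
For each $x$, by~\eqref{split}, every row below satisfies the hypotheses of Lemma~\ref{average} with $\beta_n=\alpha_n(x)/2$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
e_n&y_n&w_n\\ \hline
\lambda(Q_n^{(1)}(x)-Q_{\max}(x))&\lambda(R_n^{(1)}-Q_{\max}(x_n))&\lambda w_n^{(1)}\\
\lambda(Q^*(x)-Q_n^{(1)}(x))&\lambda(Q^*(x_n)+\xi_n-R_n^{(1)})&-\lambda(w_n^{(1)}+\beta_n\xi_n)\\
\pm(Q_n^{(1)}(x)-Q_n^{(2)}(x))&\pm(R_n^{(1)}-R_n^{(2)})&\pm(w_n^{(1)}-w_n^{(2)})
\end{array}
\]
Let $N_n'$ be the largest $e_n$ over all rows, signs and pairs. It is bounded, and $N_n'\ge d_n\ge0$. By~\eqref{twin} and~\eqref{onesided}, every $y_n$ is at most $\kappa N_n'$. Lemma~\ref{average} gives $\limsup N_n'\le\kappa\limsup N_n'$. Thus $N_n'\to0$, which proves the claim for both tables.
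\end{proof}

\begin{proof}[Proof of Theorem~\ref{performance}]
Work on the event of Lemma~\ref{sandwich}. Suppose that $a$ is greedy for $Q_n^{(i)}$ at $s$ for infinitely many $n$. Then
\[
V^*(s)\le\liminf_n\max_bQ_n^{(i)}(s,b)\le\limsup_nQ_n^{(i)}(s,a)\le Q^*(s,a)+\mu.
\]
There are finitely many triples $(i,s,a)$, so for large $n$ every greedy action satisfies $V^*(s)\le Q^*(s,a)+\mu$. For a greedy policy $\pi$ it follows that
\[
0\le V^*(s)-V^\pi(s)\le\mu+\EX_{a\sim\pi(\cdot|s)}\bigl[Q^*(s,a)-Q^\pi(s,a)\bigr]\le\mu+\gamma\norm{V^*-V^\pi}.
\]
Maximizing over $s$ gives $\norm{V^*-V^\pi}\le\mu/(1-\gamma)$.
\end{proof}

\section{Additional Variants}
The proof of Theorem~\ref{main} also covers three common implementation choices.
\begin{itemize}
\item Rollouts may be truncated, because Lemma~\ref{contraction} holds for every $H\ge1$.
\item Targets may be computed from the tables at an earlier step $m(n)\le n$ with $m(n)\to\infty$, for example once per episode. Then $\norm{y_n}\le\kappa N_{m(n)}$, whose limit superior is still at most $\kappa L$.
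\item Both tables may be updated at every step. Then~\eqref{split} holds with $\beta_n=\alpha_n(x)$ and $w_n^{(i)}=0$, so neither Fact~\ref{mart} nor square summability is needed.
\end{itemize}

\end{document}
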